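# Efficient Estimation of Average Derivatives under Measurement Error of Unknown Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the density-weighted average derivative in a regression with $d$ covariates, one of which is seen only through two measurements with independent classical errors. The error distributions are unknown, and may be asymmetric and different from each other. Under moment conditions on the outcome, our estimator is $\sqrt n$-consistent and asymptotically normal if the covariate density, and its product with the regression function, are smoother than the error by more than $1+d/4$ derivatives. Smoothness is measured against an explicit function of the error characteristic functions, assumed positive. If those characteristic functions have no zeros and the measurements have finite variances, the estimator is also efficient: it attains the local asymptotic minimax bound over shrinking weak neighborhoods. A variant does the same in the submodel with identical symmetric errors. The exponent $1+d/4$ cannot be lowered, even for known Laplace errors. In a Gaussian design our condition asks for a reliability ratio above $1/3$, and this constant cannot be lowered either.

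## 1. Introduction

The density-weighted average derivative is defined through nonparametric objects, yet it can be estimated at the $\sqrt n$ rate (Powell, Stock and Stoker, 1989). Fan (1995) showed that this rate survives classical measurement error with a known, ordinary smooth distribution. Dong, Otsu and Taylor (2021), henceforth DOT, took up the case where the error distribution is learned from a second measurement. They assume that the two errors share a symmetric density, treat ordinary smooth and Gaussian errors, and conjecture an extension to additional, correctly measured regressors. Dong and Sasaki (2022) removed symmetry by means of Kotlarski's (1967) identity. They need a nonvanishing characteristic function for the latent regressor, and their bandwidth condition involves inverse powers of that function.

These papers do not say how precisely the parameter can be estimated. Two independent measurements overidentify the model, so different $\sqrt n$-consistent estimators can have different variances. Argañaraz and Escanciano (2025) characterize orthogonal moments in the Kotlarski model and apply them to moments of the latent variable. We know of no efficiency result for average derivatives with unknown error distributions.

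This paper supplies one. We assume throughout that the errors are independent of each other and of the remaining variables, and that the outcome satisfies moment conditions. Theorem 1 proves asymptotic normality under a single Fourier condition that covers ordinary smooth and supersmooth errors. It does not require symmetric, identical or centered errors, or a nonvanishing latent characteristic function, and it allows additional regressors. Theorem 2, the main result, shows that the estimator is locally asymptotically minimax over shrinking weak neighborhoods when the error characteristic functions have no zeros and the measurements have finite variances. It covers both the general model and the symmetric model of DOT.

The smoothness requirement also falls. With one regressor and Laplace errors, the bandwidth conditions in the working paper version of DOT need 14 derivatives. We need any Sobolev order above $13/4$, and show that no order below $13/4$ suffices.

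The estimator has two stages. The first pairs one measurement with the other, so that the only nuisance function is the characteristic function of their difference. The second subtracts a ridge regression on polynomial identities satisfied by the joint characteristic function. The key step is to prove that these identities exhaust the information in the model. We do so by turning any function orthogonal to them into approximately least favorable submodels.

Several ingredients are borrowed. Delaigle, Hall and Meister (2008) learn the error from differences of replicates. Truncating an estimated denominator is due to Neumann (1997), and frequency-dependent regularization to Hall and Meister (2007). Deleting diagonal terms and the associated smoothness thresholds go back to Hall and Marron (1987) and Bickel and Ritov (1988); see Butucea (2007) and Kroll (2019) for inverse problems. Kato, Sasaki and Ura (2021) write Kotlarski's identity as moment restrictions. Brown and Newey (1998) use moment restrictions to reduce variance, and Carrasco and Florens (2000) regularize infinitely many of them.

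Section 2 presents the estimator and the results. The proofs are in the Appendix.

## 2. Main result

### 2.1. Setup and estimator

We observe $O=(Y,Z,X,X^r)$, where

$$X=X^*+\epsilon,\qquad X^r=X^*+\epsilon^r,$$

and $Z\in\mathbb R^{d-1}$ is measured correctly. The case $d=1$ has no $Z$. Let $V=(X^*,Z)$ have density $f$, and put $g(v)=E[Y|V=v]$ and $G=gf$. Write $f^{\rm ft}(t)=\int e^{\mathrm it'v}f(v)dv$ and $\langle t\rangle=(1+|t|^2)^{1/2}$. By Parseval's identity, the parameter of interest is

$$\theta=-2E[Y\nabla f(V)]=c_d\int t\,\Theta(t)\,dt,\qquad \Theta=f^{\rm ft}\,\overline{G^{\rm ft}},\qquad c_d=2\mathrm i(2\pi)^{-d}.\tag{1}$$

It equals $E[\nabla g(V)f(V)]$ whenever integration by parts is valid.

Let $\varphi_1,\varphi_2$ be the characteristic functions of $\epsilon,\epsilon^r$. The difference $W=X-X^r$ has characteristic function $\xi=\varphi_1\overline{\varphi_2}$. For $w\in[0,1]$, let $U_w=(wX+(1-w)X^r,Z)$ and $\psi_w(t)=\varphi_1(wt_1)\varphi_2((1-w)t_1)$. Define

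$$A_w(t)=Ee^{\mathrm it'U_w}=f^{\rm ft}\psi_w,\qquad B_w(t)=E[Ye^{-\mathrm it'U_{1-w}}]=\overline{G^{\rm ft}\psi_{1-w}},$$

$$\Delta_w(t)=\xi(wt_1)\overline{\xi((1-w)t_1)}=\psi_w\overline{\psi_{1-w}}.$$

All three are functions of the observed law, and $A_wB_w=\Theta\Delta_w$ whatever the shapes of the errors.

Fix a nonempty finite set $\mathcal W\subset[0,1]$. The leading choices are $\{1\}$, $\{1/2\}$ and $\{1,1/2\}$. Let $\Delta=(\Delta_w)_{w\in\mathcal W}$, with Euclidean norm $|\Delta|$, and let $\omega_w=\overline{\Delta_w}/|\Delta|^2$. Then $\Theta=\sum_w\omega_wA_wB_w$ wherever $\Delta\ne0$.

Let $\mathbb E_n$ denote the sample mean, and define $\hat\Delta$ by using $\hat\xi(s)=\mathbb E_ne^{\mathrm isW}$ in place of $\xi$. Put

$$\lambda(t)=\langle t\rangle^{1+d/2}\log(3+|t|),\qquad \lambda_n=n^{-1/2}\lambda,\qquad \hat\omega_w=\frac{\overline{\hat\Delta_w}}{|\hat\Delta|^2}\,1\{|\hat\Delta|\ge\lambda_n\}.$$

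The first-stage estimator is

$$\tilde\theta=\frac{c_d}{n(n-1)}\sum_{j\ne k}Y_k\int t\sum_{w\in\mathcal W}\hat\omega_w(t)\,e^{\mathrm it'(U_{w,j}-U_{1-w,k})}dt.\tag{2}$$

The integrand has bounded support, and $\tilde\theta$ is real. Its influence function will be

$$\chi(O)=c_d\int t\sum_w\omega_w\Big\{B_w(e^{\mathrm it'U_w}-A_w)+A_w(Ye^{-\mathrm it'U_{1-w}}-B_w)-\Theta\dot\Delta_w\Big\}dt,\tag{3}$$

where

$$\dot\Delta_w=e^{\mathrm iwt_1W}\,\overline{\xi((1-w)t_1)}+\xi(wt_1)e^{-\mathrm i(1-w)t_1W}-2\Delta_w.$$

The first two terms in (3) are Fourier integrals in the $L^2$ sense.

For the second stage, let $q$ be the characteristic function of $((Y,Z),X^*)$. That of $O$ is

$$\Phi(u,s_1,s_2)=q(u,s_1+s_2)\varphi_1(s_1)\varphi_2(s_2).$$

Write $\Phi_0=\Phi(0,\cdot,\cdot)$. Substitution shows that, for all $(u,s_1,s_2,e)$,

$$\begin{aligned}&\Phi(u,s_1,s_2)\,\Phi_0(s_1+e,-s_1)\,\Phi_0(-s_2,s_2-e)\,\Phi_0(e,-e)\\&\quad=\Phi(u,s_1+e,s_2-e)\,\Phi_0(s_1,-s_1)\,\Phi_0(-s_2,s_2)\,\Phi_0(e,0)\,\Phi_0(0,-e).\end{aligned}\tag{4}$$

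In the *symmetric model*, where the errors are known to have a common distribution that is symmetric about zero, we also use

$$\Phi_0(s_1,s_2)=\Phi_0(s_2,s_1),\qquad \Phi_0(s_1,s_2)\Phi_0(-s_1-s_2,0)=\Phi_0(-s_1,-s_2)\Phi_0(s_1+s_2,0).\tag{5}$$

List the real and imaginary parts of these identities at all rational arguments as $R_k(\Phi)=0$, $k=1,2,\dots$. Let

$$r_k(O)=\frac{d}{d\tau}R_k\big((1-\tau)\Phi+\tau\Phi_O\big)\Big|_{\tau=0},$$

where $\Phi_O$ is the characteristic function of the point mass at $O$. Take $m=\lceil\log n\rceil$, $R=(R_1,\dots,R_m)'$ and $r=(r_1,\dots,r_m)'$.

Let $\chi^{(m)}$ be (3) with $\omega_w$ and $\Theta$ replaced by

$$\omega_w^{(m)}=\frac{\overline{\Delta_w}\,1\{|t|\le m\}}{|\Delta|^2+m^{-1}}\qquad\text{and}\qquad\sum_w\omega_w^{(m)}A_wB_w.$$

Obtain $\hat\chi,\hat R,\hat r$ from $\chi^{(m)},R,r$ by replacing $A_w,B_w,\xi,\Phi$ with sample means. Our estimator and its variance estimator are

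$$\hat\theta=\tilde\theta-\hat\Gamma\hat R,\qquad \hat\Gamma=\mathbb E_n[\hat\chi\hat r']\big(\mathbb E_n[\hat r\hat r']+m^{-1}I\big)^{-1},\qquad \hat\Omega=\mathbb E_n[(\hat\chi-\hat\Gamma\hat r)(\hat\chi-\hat\Gamma\hat r)'].$$

Neither $\lambda$ nor $m$ depends on the smoothness of $f$, $g$ or the errors.

### 2.2. Asymptotic properties

The difficulty of the deconvolution is summarized by

$$\rho=|\Delta|/\psi_*,\qquad \psi_*=\max_{w\in\mathcal W}\max\{|\psi_w|,|\psi_{1-w}|\},$$

with $\rho=0$ where $\Delta=0$.

**Assumption ME.**

**(1):** *$\{O_j\}_{j=1}^n$ is an i.i.d. sample. The variables $(Y,V)$, $\epsilon$ and $\epsilon^r$ are mutually independent, and $V$ has a density $f$.*

**(2):** *$E|Y|^3\le L$, and $E[1+Y^2|V=v]f(v)\le L$ for almost every $v$.*

**(3):** *With the convention $0/0=0$,*
$$\int\langle t\rangle^{2\beta}\,\frac{|f^{\rm ft}(t)|^2+|G^{\rm ft}(t)|^2}{\rho(t)^2}\,dt\le L.$$

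Let $\mathcal P(\beta,L)$ be the set of laws of $O$ that satisfy this assumption. In the symmetric model, the same symbol denotes the subset with identical symmetric errors.

Part (1) is the independence condition of DOT. Dong and Sasaki (2022) relax parts of it to mean independence, which we do not cover. Part (2) is a moment condition that DOT do not state. Part (3) replaces their smoothness, kernel, bandwidth and variance conditions. For $\mathcal W=\{1\}$ we have $\rho=\min\{|\varphi_1(t_1)|,|\varphi_2(t_1)|\}$, and for $\mathcal W=\{1/2\}$ we have $\rho=|\varphi_1(t_1/2)\varphi_2(t_1/2)|$. If $|\varphi_1|\asymp|\varphi_2|$, then $\rho\asymp\max_w|\psi_w|$, so the estimator benefits from the best weight at each frequency.

Let $\mathcal R$ be the closed linear span of $r_1,r_2,\dots$ in $L^2(P)$, and let $\Pi$ be the orthogonal projection onto it. Define

$$\chi^*=\chi-\Pi\chi,\qquad\Omega=E[\chi^*\chi^{*\prime}].$$

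**Theorem 1.** *Let $P\in\mathcal P(\beta,L)$ with $\beta>1+d/4$, and suppose $\Delta(t)\ne0$ for all $t$. Then $\sqrt n(\tilde\theta-\theta)=\sqrt n\,\mathbb E_n\chi+o_p(1)$, and*

$$\sqrt n(\hat\theta-\theta)=\sqrt n\,\mathbb E_n\chi^*+o_p(1)\xrightarrow{d}N(0,\Omega),\qquad\hat\Omega\xrightarrow{p}\Omega.$$

The next theorem shows that $\Omega$ cannot be improved. Let $\mathcal B_\delta$ be the set of laws in $\mathcal P(\beta,L)$ within Prokhorov distance $\delta$ of $P$.

**Theorem 2.** *Let $P\in\mathcal P(\beta,L')$ with $\beta>1+d/4$ and $L'<L$. Suppose that under $P$ the functions $\varphi_1,\varphi_2$ have no zeros and $E[X^2+(X^r)^2]<\infty$. Let $a\in\mathbb R^d$, and let the loss $\ell\ge0$ be bounded, continuous, even, and nondecreasing on $[0,\infty)$. The following hold in both the general and the symmetric model.*

*(i) For every $\delta>0$ and every sequence of estimators $\check\theta$,*
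$$\liminf_{n\to\infty}\sup_{P'\in\mathcal B_\delta}E_{P'}\ell\big(\sqrt n\,a'(\check\theta-\theta(P'))\big)\ge E\ell\big(N(0,a'\Omega a)\big).$$

*(ii) The estimator $\hat\theta$ attains this bound:*
$$\lim_{\delta\to0}\limsup_{n\to\infty}\sup_{P'\in\mathcal B_\delta}E_{P'}\ell\big(\sqrt n\,a'(\hat\theta-\theta(P'))\big)=E\ell\big(N(0,a'\Omega a)\big).$$

This is efficiency in the sense of Koshevnik and Levit (1976) and Ibragimov and Has'minskii (1981): the neighborhood shrinks after $n\to\infty$. Our least favorable submodels pass near $P$ rather than through it, and we do not claim (i) for neighborhoods of radius $n^{-1/2}$. If $(Z,X,X^r)$ has a conditional Lebesgue density given $Y$, total variation may replace the Prokhorov distance.

The third term in (3) is the effect of estimating the error distribution. DOT state that the corresponding term for their estimator vanishes under symmetry. That step appears to contain a sign error. The last display of Appendix A in their working paper writes the term as a difference of two integrals. The substitution $t\mapsto-t$ shows that the integrals are negatives of each other, so they add. For Gaussian $X^*$, Gaussian errors and $g(x)=x$, the sum is a nonconstant function of $W$. Our proofs do not use their theorem.

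The formulas for $\rho$ give the following explicit conditions.

**Corollary.** *Suppose Assumptions ME (1) and (2) hold. Theorem 1 applies in each case below. So does Theorem 2, for sufficiently large $L$, if the measurements have finite variances.*

*(i) Ordinary smooth errors: $|\varphi_1(s)|,|\varphi_2(s)|\ge c\langle s\rangle^{-\alpha}$ for some $c>0$, $\mathcal W=\{1\}$, and $f,G$ lie in the Sobolev space $H^p$ for some $p>\alpha+1+d/4$.*

*(ii) Supersmooth errors: $|\varphi_1(s)|,|\varphi_2(s)|\ge ce^{-\mu|s|^\gamma}$ for some $c>0$, $\mathcal W=\{1/2\}$, and for some $\beta>1+d/4$,*
$$\int\langle t\rangle^{2\beta}(|f^{\rm ft}|^2+|G^{\rm ft}|^2)\exp(2^{2-\gamma}\mu|t_1|^\gamma)\,dt<\infty.$$

*If $|\varphi_1|\asymp|\varphi_2|$, the single choice $\mathcal W=\{1,1/2\}$ serves in both cases.*

For $d=1$, case (i) needs $p>\alpha+5/4$. The two bandwidth conditions in the working paper of DOT can hold together only if $p\ge6\alpha+2$.

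To illustrate case (ii), take $d=1$, $X^*\sim N(0,\sigma_*^2)$ and $N(0,\sigma^2)$ errors. Let $g$ be a finite sum of products of polynomials, sines and cosines. The condition then holds when $\sigma_*^2>\sigma^2/2$, that is, when the reliability ratio $\sigma_*^2/(\sigma_*^2+\sigma^2)$ exceeds $1/3$. Deconvolving one measurement, as the earlier estimators do, involves $f^{\rm ft}/\varphi_1$. This is square integrable only when the ratio exceeds $1/2$.

Both thresholds are sharp, even if the error distributions are known.

**Proposition.** *(i) Let $1\le\beta<1+d/4$ and $1\in\mathcal W$. There exist $L$ and $c,\varepsilon>0$ such that, for all large $n$, every estimator has error at least $cn^{-1/2+\varepsilon}$ with probability at least $1/3$ under some law in $\mathcal P(\beta,L)$ with standard Laplace errors.*

*(ii) In the Gaussian design above, let $\sigma_*^2\le\sigma^2/2$, $Y\in\{-1,1\}$ and $g(x)=b\sin(Tx)$. For every $K>0$ there exist $T$ and $b_n\to0$ such that, for all large $n$, every estimator has error at least $K/\sqrt n$ with probability at least $1/3$ under $b=0$ or under $b=b_n$.*

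## Appendix A. Proof of Theorem 1

For use in Theorem 2, we let the sample come from a law $P_n\in\mathcal P(\beta,L)$, where $P_n\to P$ weakly and $\Delta$ has no zeros under $P$. Theorem 1 is the case $P_n=P$. Population quantities refer to $P_n$ unless stated otherwise. Constants $C$ depend only on $d,\beta,L,\mathcal W$, and $\|\cdot\|$ is the $L^2$ norm of a random variable.

Set $\omega=0$ where $\Delta=0$. By Assumption ME (3), $f^{\rm ft}$ and $G^{\rm ft}$ vanish almost everywhere on that set. Since $|\Delta|\le C\psi_*^2$,

$$\rho\le C,\qquad\rho^2\le C|\Delta|.\tag{6}$$

Define

$$\varrho=\min\{1,\lambda_n/|\Delta|\},\qquad\Psi=|t|^2\lambda^{-2}+\langle t\rangle\lambda\,(|f^{\rm ft}|^2+|G^{\rm ft}|^2)\rho^{-2}.$$

Lemma 2 shows that $\int\Psi\varrho\to0$.

**Step 1: the first stage.** Let $\epsilon_w=w\epsilon+(1-w)\epsilon^r$, and put

$$x_j=e^{\mathrm it'V_j}-f^{\rm ft},\quad y_k=Y_ke^{-\mathrm it'V_k}-\overline{G^{\rm ft}},\quad\eta_{wj}=e^{\mathrm it_1\epsilon_{w,j}},\quad\zeta_{wk}=e^{-\mathrm it_1\epsilon_{1-w,k}}.$$

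Then

$$Y_ke^{\mathrm it'(U_{w,j}-U_{1-w,k})}=\big(\Theta+x_j\overline{G^{\rm ft}}+f^{\rm ft}y_k+x_jy_k\big)\eta_{wj}\zeta_{wk}.$$

Decompose $\tilde\theta=T_0+T_1+T_2+T_3$ according to these four terms. The weights $\hat\omega$ depend only on the measurement errors. Conditionally on all the errors, they are fixed, while $(x_j,y_j)$ are independent across $j$ and centered.

In $T_3$, summands belonging to different unordered pairs $\{j,k\}$ are conditionally uncorrelated. Each is the doubly centered version of a variable $Y_k\int k_{jk}(t)e^{\mathrm it'(V_j-V_k)}dt$ with $|k_{jk}|\le C|t||\hat\omega|$. Centering does not increase the second moment. Lemmas 1 and 2(a) therefore give

$$nE|T_3|^2\le\frac Cn\int|t|^2E|\hat\omega|^2\le C\int|t|^2\lambda^{-2}\varrho^2\to0.$$

Next, with $\zeta_w^{(j)}=(n-1)^{-1}\sum_{k\ne j}\zeta_{wk}$,

$$T_1=\frac{c_d}n\sum_j\int t\,\overline{G^{\rm ft}}\sum_w\hat\omega_w\zeta_w^{(j)}\eta_{wj}x_j\,dt.$$

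Let $T_1^0$ be this expression with $\omega_w\overline{\psi_{1-w}}$ in place of $\hat\omega_w\zeta_w^{(j)}$. By Lemma 1, (6) and $\|\zeta_w^{(j)}-\overline{\psi_{1-w}}\|_4\le Cn^{-1/2}$,

$$\|\hat\omega_w\zeta_w^{(j)}-\omega_w\overline{\psi_{1-w}}\|\le\frac{C\varrho}{\sqrt n\lambda_n}+\frac{C\varrho\psi_*}{|\Delta|}\le\frac{C\varrho}\rho.$$

Conditional independence and Lemma 2(a) yield

$$nE|T_1-T_1^0|^2\le C\int|t|^2|G^{\rm ft}|^2\rho^{-2}\varrho^2\to0.$$

The same argument gives $nE|T_2-T_2^0|^2\to0$, where

$$T_2^0=\frac{c_d}n\sum_k\int t\,f^{\rm ft}\sum_w\omega_w\psi_w\zeta_{wk}y_k\,dt.$$

For $T_0$, let $\check\Delta_w=\{n(n-1)\}^{-1}\sum_{j\ne k}\eta_{wj}\zeta_{wk}$ and $\hat I=1\{|\hat\Delta|\ge\lambda_n\}$. Since $\sum_w\hat\omega_w\hat\Delta_w=\hat I$,

$$T_0-\theta=c_d\int t\,\Theta\Big\{\sum_w\omega_w(\check\Delta_w-\hat\Delta_w)+\sum_w(\hat\omega_w-\omega_w)(\check\Delta_w-\hat\Delta_w)-(1-\hat I)\Big\}dt.$$

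We have $\|\check\Delta_w-\hat\Delta_w\|\le Cn^{-1/2}$. By Lemma 1 and (6), the expected absolute contribution of the last two terms is at most

$$Cn^{-1/2}\int|t|\lambda|\Theta||\Delta|^{-1}\varrho\le Cn^{-1/2}\int\Psi\varrho=o(n^{-1/2}).$$

Also,

$$\check\Delta_w-\hat\Delta_w=\mathbb E_n\big[(\eta_w-\psi_w)\overline{\psi_{1-w}}+\psi_w(\zeta_w-\overline{\psi_{1-w}})-\dot\Delta_w\big]$$

up to a remainder with expected modulus at most $C/n$. The remainder consists of a degenerate U-statistic and a product of two centered sample means, all with bounded summands. It contributes $O_p(n^{-1}\int\Psi)$ to $T_0$.

Adding the linear part of $T_0$ to $T_1^0+T_2^0$ gives exactly $\mathbb E_n\chi$. By Lemma 2(c),

$$\sqrt n(\tilde\theta-\theta)=\sqrt n\,\mathbb E_n\chi+o_p(1)=\sqrt n\,\mathbb E_n\chi^{(m)}+o_p(1).\tag{7}$$

**Step 2: the second stage.** At each argument, the sample versions of $A_w,B_w,\xi,\Phi$ have root mean squared error at most $Cn^{-1/2}$. That of $B_w$ is bounded by $\mathbb E_n|Y|=O_p(1)$. The integrand of $\chi^{(m)}$ is a polynomial in $A_w,B_w,\xi$, their conjugates, and $(|\Delta|^2+m^{-1})^{-1}\le m$. Integrating over $|t|\le m$ gives

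$$|\chi^{(m)}(O)|\le Cm^C(1+|Y|),\qquad\sup_O\frac{|\hat\chi(O)-\chi^{(m)}(O)|}{1+|Y|}=O_p(m^Cn^{-1/2}).$$

Each $R_k$ is a polynomial of degree at most five, with bounded coefficients, in the real and imaginary parts of at most nine values of $\Phi$. Since $R_k(\Phi)=0$,

$$|r_k|\le C,\qquad\sup_O|\hat r-r|=O_p(mn^{-1/2}),\qquad\hat R=\mathbb E_nr+O_p(m/n).$$

Let $\Gamma=E[\chi^{(m)}r'](E[rr']+m^{-1}I)^{-1}$. The inverse here and the one in $\hat\Gamma$ have norm at most $m$. Chebyshev's inequality then gives $\hat\Gamma-\Gamma=O_p(m^Cn^{-1/2})$. With $\chi_n^*=\chi^{(m)}-\Gamma r$, (7) becomes

$$\sqrt n(\hat\theta-\theta)=\sqrt n\,\mathbb E_n\chi_n^*+o_p(1),\qquad E\chi_n^*=0,\qquad E|\chi_n^*|^3\le Cm^C.\tag{8}$$

The same bounds show that $\hat\Omega=\mathbb E_n[\chi_n^*\chi_n^{*\prime}]+o_p(1)$.

**Step 3: the variance.** The vector $\Gamma'a$ minimizes $\|a'\chi^{(m)}-b'r\|^2+|b|^2/m$ over $b$. Hence, for any fixed finite vector $b$, padded with zeros,

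$$\|a'\chi_n^*\|^2\le\|a'\chi^{(m)}-b'r\|^2+o(1).$$

Fix an integer $l$. Weak convergence and the third moment bound imply that $A_w,B_w,\xi,\Phi$ converge boundedly to their values under $P$. The function $a'\chi^{(l)}-b'r$ is continuous, and its ratio to $1+|Y|$ is bounded and converges uniformly. As $Y^2$ is uniformly integrable, $\|a'\chi^{(l)}-b'r\|$ converges to its value under $P$.

Let $l\to\infty$, using Lemma 2(c), and then minimize over $b$. With $\Omega$ evaluated at $P$, this gives

$$\limsup_n\|a'\chi_n^*\|^2\le a'\Omega a.\tag{9}$$

Now let $P_n=P$. Since $a'\Gamma r\in\mathcal R$,

$$\|a'(\chi-\Gamma r)\|^2=a'\Omega a+\|a'(\Pi\chi-\Gamma r)\|^2.$$

Together with (9) and Lemma 2(c), this implies $\|\chi_n^*-\chi^*\|\to0$. The theorem follows from (8), the central limit theorem and the law of large numbers. ∎

## Appendix B. Proof of Theorem 2

**Upper bound.** Let $P_n\in\mathcal P(\beta,L)$ converge weakly to $P$. By (9), every subsequence has a further subsequence along which $\|a'\chi_n^*\|^2$ converges to some $v\le a'\Omega a$. Along it, (8) and Lyapunov's theorem give $\sqrt n\,a'(\hat\theta-\theta(P_n))\xrightarrow{d}N(0,v)$; if $v=0$, use Chebyshev's inequality instead.

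The limiting risk is therefore at most $E\ell(N(0,a'\Omega a))$. Since the sequence $P_n$ was arbitrary, this proves "$\le$" in (ii). It remains to prove (i).

**Lower bound.** Population quantities now refer to $P$. Let $h=a'\chi^*$, so that

$$Eh=0,\qquad h\perp\mathcal R,\qquad E[h\,a'\chi]=\|h\|^2=a'\Omega a.$$

We may assume $h\ne0$. Take $D_1,D_2,\dot q$ from Lemma 3. We construct submodels of $\mathcal B_\delta$ whose information bounds are at least $\|h\|^2$, up to an arbitrarily small error.

**Step 1: smoothing.** Let $Q,F_1,F_2$ be the laws of $(Y,V),\epsilon,\epsilon^r$. Write $\mathcal L(Q,F_1,F_2)$ for the induced law of $O$. The map $\mathcal L$ extends trilinearly to finite signed measures.

Choose an even, bounded probability density $\kappa$ that is positive almost everywhere, with $\kappa^{\rm ft}$ smooth and supported in $[-1,1]$. The normalized square of the Fourier transform of an even smooth bump on $(-1/2,1/2)$ has these properties. Put $\kappa_T(x)=T\kappa(Tx)$.

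Let $\mathcal S$ be the operation on measures in $(y,v)$ that replaces $y$ by its truncation $y^M$ to $[-M,M]$ and convolves each coordinate of $v$ with $\kappa_T$. Below, $*$ denotes convolution in the mismeasured coordinate. Define

$$Q^\circ=\mathcal S(Q*\kappa_T),\qquad F_j^\circ=F_j*\kappa_{T'},\qquad P^\circ=\mathcal L(Q^\circ,F_1^\circ,F_2^\circ).$$

Then $P^\circ=P\mathcal K$ for a Markov kernel $\mathcal K$ acting on the observations. This kernel truncates $Y$, adds noise to $Z$, adds a common noise to $X$ and $X^r$, and adds a separate noise to each of them.

As $T,T',M\to\infty$, we have $P^\circ\to P$ weakly. If $(Z,X,X^r)$ has a conditional density given $Y$, the convergence holds in total variation, by continuity of translation in $L^1$.

A compactly supported $C^1$ function on $\mathbb R$ is the Fourier transform of an integrable function, by Plancherel's theorem and the Cauchy–Schwarz inequality. Hence there are integrable $k_1,k_2$ with transforms $\kappa^{\rm ft}(s/T)/\varphi_1(s)$ and $\kappa^{\rm ft}(s/T)D_1(s)$. There are also absolutely continuous finite signed measures $\nu_1,\nu_2$ with transforms $D_j(s)\varphi_j(s)\kappa^{\rm ft}(s/T')$. All are real, because these transforms are Hermitian.

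Let $(hP)_1$ be the $(Y,X,Z)$-marginal of the signed measure $h\,dP$, and put

$$\nu=(hP)_1*k_1-Q*k_2,\qquad\nu_0=\mathcal S\nu.$$

By (14), $\nu$ has Fourier transform $\dot q(u,s)\kappa^{\rm ft}(s/T)$. Each of $\nu_0,\nu_1,\nu_2$ has total mass zero. Comparing Fourier transforms through (13), and then applying $\mathcal S$, gives

$$\dot P:=\mathcal L(\nu_0,F_1^\circ,F_2^\circ)+\mathcal L(Q^\circ,\nu_1,F_2^\circ)+\mathcal L(Q^\circ,F_1^\circ,\nu_2)=(hP)\mathcal K.$$

Thus $d\dot P/dP^\circ$ is the conditional expectation of $h(O)$ given the output of $\mathcal K$. By Jensen's inequality,

$$\int(d\dot P/dP^\circ)^2dP^\circ\le\|h\|^2.\tag{10}$$

Moreover, $\dot P\ne0$ for large $T,T',M$, because its Fourier transform converges to that of $hP$.

**Step 2: the submodel.** Let $\bar\nu_0=\mathcal S|\nu|$, $\bar\nu_1=|\nu_1|$ and $\bar\nu_2=|\nu_2|$. For $|\tau|\le\eta\le1$, the measures

$$Q^\circ+\eta\bar\nu_0+\tau\nu_0,\qquad F_1^\circ+\eta\bar\nu_1+\tau\nu_1,\qquad F_2^\circ+\eta\bar\nu_2+\tau\nu_2$$

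are nonnegative, and their masses do not depend on $\tau$. Normalize them, and let $P_{\eta,\tau}$ be the induced law of $O$. In the symmetric model, Lemma 3 makes $\nu_1=\nu_2$ symmetric, so the perturbed errors remain identical and symmetric.

We check that $P_{\eta,\tau}\in\mathcal B_\delta$ if first $T$ is taken large, then $T'$ and $M$ large, and finally $\eta$ small. Let

$$K_T(t)=\kappa^{\rm ft}(t_1/T)\prod_{l=1}^d\kappa^{\rm ft}(t_l/T),\qquad G_M^{\rm ft}(t)=E[Y^Me^{\mathrm it'V}].$$

Under $Q^\circ$, the two transforms in Assumption ME (3) are $K_Tf^{\rm ft}$ and $K_TG_M^{\rm ft}$. They are supported in $[-T,T]^d$, where $\rho$ is bounded away from zero. As $T',M\to\infty$, the new $\rho$ converges to the original one and $G_M^{\rm ft}\to G^{\rm ft}$, uniformly on this cube. Since $|K_T|\le1$, the integral in ME (3) is at most $L'+o(1)$. Truncation and convolution preserve the bounds in ME (2).

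The measures $\nu_0$ and $\bar\nu_0$ have bounded $y$-support and bounded densities in $v$. Their transforms are bounded and, as functions of $t$, supported in the same cube. Passing from $P^\circ$ to $P_{\eta,\tau}$ therefore changes every quantity in Assumption ME by $O(\eta)$. It also changes the law by $O(\eta)$ in total variation. As $L'<L$, the claim follows.

**Step 3: the information.** The density of $P_{\eta,\tau}$ with respect to $P_{\eta,0}$ is a cubic polynomial in $\tau$ with bounded coefficients. The submodel is thus differentiable in quadratic mean at $\tau=0$. Let $I_\eta$ be its Fisher information there.

Let $z_\eta\to1$ be the product of the three normalizing constants. Trilinearity gives nonnegative finite measures $\mu_1,\mu_2,\mu_3$, independent of $\eta$, with

$$z_\eta P_{\eta,0}=P^\circ+\eta\mu_1+\eta^2\mu_2+\eta^3\mu_3,$$

$$z_\eta\,\partial_\tau P_{\eta,\tau}|_{\tau=0}=\dot P+\eta\dot\mu_\eta,\qquad|\dot\mu_\eta|\le2\mu_2+3\eta\mu_3.$$

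In particular, $I_\eta>0$ for small $\eta$.

Since $\kappa>0$ almost everywhere, $P^\circ$ is equivalent to the product of the law of $Y^M$ and Lebesgue measure. Each $\mu_i$ is absolutely continuous with respect to that product. Indeed, the $y$-marginal of $|\nu|$ is dominated by the law of $Y$, the variable $z$ has been smoothed, and all the error measures have densities.

Let $p$ be the density of $\mu_2+\mu_3$ with respect to $P^\circ$. Minkowski's inequality and (10) give

$$(z_\eta I_\eta)^{1/2}\le\|h\|+3\Big(\int\frac{\eta^2p^2}{1+\eta^2p}\,dP^\circ\Big)^{1/2}.$$

The integrand is at most $p$ and tends to zero. By dominated convergence,

$$\limsup_{\eta\to0}I_\eta\le\|h\|^2.\tag{11}$$

**Step 4: the derivative of the parameter.** By (1), $\theta(P_{\eta,\tau})$ is quadratic in $\tau$. As $\eta\to0$, its derivative at $\tau=0$ tends to

$$c_d\int t\,K_T^2\big(\dot f\,\overline{G_M^{\rm ft}}+f^{\rm ft}\,\overline{\dot G_M}\big)dt.$$

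Here $\dot f$ and $\dot G$ are as in Lemma 4, and $\dot G_M$ is $\dot G$ with $Y^M$ and $G_M^{\rm ft}$ in place of $Y$ and $G^{\rm ft}$. Since $E|hY|<\infty$, this integral converges as $M\to\infty$ to the same integral without truncation. By Lemma 4, the limit equals $E[h\,\chi[K_T^2,K_T^2]]$, in the notation of Lemma 2. Lemma 2(b) and dominated convergence then give

$$a'E\big[h\,\chi[K_T^2,K_T^2]\big]\to E[h\,a'\chi]=\|h\|^2\qquad\text{as }T\to\infty.\tag{12}$$

By (11) and (12), for every $\varepsilon>0$ the set $\mathcal B_\delta$ contains a submodel with information $I>0$ in which the derivative $\dot\vartheta$ of $a'\theta$ satisfies $\dot\vartheta^2/I\ge a'\Omega a-\varepsilon$.

We apply the Hájek–Le Cam theorem (van der Vaart, 1998, Theorem 8.11). In a model that is differentiable in quadratic mean at $0$ with information $I>0$, it bounds the lower limit of the maximal risk of any estimator of a differentiable parameter, over any neighborhood of $0$, from below by $E\ell(N(0,\dot\vartheta^2/I))$. Letting $\varepsilon\to0$ proves (i). ∎

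## Appendix C. Lemmas

Lemmas 1 and 2 use the setting of Appendix A. The first is a version of the bound in Neumann (1997).

**Lemma 1.** *For every $t$, $\|\hat\omega\|_4\le C\varrho/\lambda_n$. If $\Delta(t)\ne0$, then also*
$$E(1-\hat I)\le C\varrho\lambda_n/|\Delta|,\qquad\|\hat\omega-\omega\|_4\le C\varrho/|\Delta|.$$

*Proof.* Let $\Lambda=1+|\hat\Delta-\Delta|/\lambda_n$. Since $\hat\xi$ is a mean of bounded variables and $\lambda\ge1$, we have $\|\Lambda\|_8\le C$.

From $|\hat\omega|\le1/\lambda_n$ and $|\Delta||\hat\omega|\le\Lambda$, we get $|\hat\omega|\le\Lambda\varrho/\lambda_n$.

If $\hat I=0$, then $|\Delta|\le\Lambda\lambda_n$, so $\Lambda\varrho\ge1$. Hence $1-\hat I\le\Lambda^2\varrho^2\le\Lambda^2\varrho\lambda_n/|\Delta|$. In this case we also have $|\hat\omega-\omega|=1/|\Delta|\le\Lambda\varrho/|\Delta|$.

If $\hat I=1$, then
$$|\hat\omega-\omega|=\frac{|\hat\Delta-\Delta|}{|\hat\Delta||\Delta|}\le\frac{\Lambda^2\varrho}{|\Delta|}.$$
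Taking moments completes the proof. ∎

**Lemma 2.** *(a) For $k\in L^2(\mathbb R^d)$,*
$$E\Big[(1+Y^2)\Big|\int k(t)e^{\pm\mathrm it'V}dt\Big|^2\Big]\le C\int|k|^2.$$
*The same holds with $U_w$ in place of $V$.*

*(b) Let $\chi[k_1,k_2]$ denote (3) with its first two terms multiplied by $k_1(t)$ and its third by $k_2(t)$. If $|k_1|,|k_2|\le1$, then*
$$\|\chi[k_1,k_2]\|\le C\Big(\int\Psi|k_1|\Big)^{1/2}+C\int\Psi|k_2|.$$

*(c) We have $\int\Psi\le C$, $\int\Psi\varrho\to0$, $\|\chi-\chi^{(m)}\|\to0$, and $\lim_{l\to\infty}\limsup_n\|\chi-\chi^{(l)}\|=0$.*

*Proof.* Part (a) follows from Assumption ME (2) and Plancherel's theorem, after conditioning on the errors in the case of $U_w$.

For (b), use (a) together with
$$|\omega_wB_w|\le|G^{\rm ft}|/\rho,\qquad|\omega_wA_w|\le|f^{\rm ft}|/\rho,\qquad|\omega_w\Theta\dot\Delta_w|\le C|\Theta|/\rho^2.$$

For (c), note that $|t|^2\lambda^{-2}$ is integrable. Also, $\langle t\rangle\lambda(t)/\langle t\rangle^{2\beta}\to0$ as $|t|\to\infty$, because $\beta>1+d/4$. Thus $\int\Psi\le C$, and $\int_{|t|>T}\Psi\to0$ as $T\to\infty$, uniformly over $\mathcal P(\beta,L)$.

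Weak convergence implies locally uniform convergence of $\xi$. So $|\Delta|$ is bounded away from zero on $\{|t|\le T\}$ for large $n$, and $\varrho\to0$ uniformly there. This gives $\int\Psi\varrho\to0$.

Finally, $\chi-\chi^{(l)}=\chi[1-k,1-k^2]$ with $k=1\{|t|\le l\}|\Delta|^2/(|\Delta|^2+l^{-1})$. Part (b) and the same splitting of the integral give the last two claims. ∎

**Lemma 3.** *Let $P$ be as in Theorem 2, and let $h\in L^2(P)$ be real, centered and orthogonal to $\mathcal R$. Let $H(u,s_1,s_2)$ be the Fourier transform of $h\,dP$. There are $C^1$ functions $D_1,D_2$, with $D_j(0)=0$ and $D_j(-s)=\overline{D_j(s)}$, such that*

$$H(u,s_1,s_2)=\varphi_1(s_1)\varphi_2(s_2)\big\{\dot q(u,s_1+s_2)+q(u,s_1+s_2)[D_1(s_1)+D_2(s_2)]\big\},\tag{13}$$

*where*

$$\dot q(u,s)=H(u,s,0)/\varphi_1(s)-q(u,s)D_1(s).\tag{14}$$

*In the symmetric model, one can take $D_1=D_2$ real.*

*Proof.* Since $Eh=0$, the number $E[hr_k]$ is the derivative of $R_k$ at $\Phi$ in the direction $H$. The linearization of (4) in this direction therefore holds at rational arguments, and by continuity at all arguments.

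The second moments make $H$ and $\Phi$ continuously differentiable in $(s_1,s_2)$. By independence, $X^*,\epsilon,\epsilon^r$ are integrable, so $q(u,\cdot)$, $\varphi_1$ and $\varphi_2$ are $C^1$ too. The function $\Phi_0$ has no zeros on some strip $|s_1+s_2|<e_0$. Put $J=H(0,\cdot,\cdot)/\Phi_0$ on this strip, and put $\tilde H=H/\{\varphi_1(s_1)\varphi_2(s_2)\}$ everywhere.

For $|e|<e_0$, both sides of (4) equal $q(u,s_1+s_2)$ times the same nonzero factor. Dividing the linearization by that factor gives

$$\begin{aligned}\tilde H(u,s_1+e,s_2-e)-\tilde H(u,s_1,s_2)=q(u,s_1+s_2)\big\{&J(s_1+e,-s_1)-J(s_1,-s_1)\\&+J(-s_2,s_2-e)-J(-s_2,s_2)\\&+J(e,-e)-J(e,0)-J(0,-e)\big\}.\end{aligned}$$

Differentiate at $e=0$. The last line contributes zero, so

$$(\partial_{s_1}-\partial_{s_2})\tilde H=q(u,s_1+s_2)\{\partial_1J(s_1,-s_1)-\partial_2J(-s_2,s_2)\}.$$

Define
$$D_1(s)=\int_0^s\partial_1J(x,-x)dx,\qquad D_2(s)=\int_0^s\partial_2J(-x,x)dx.$$

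Then $\tilde H-q(u,s_1+s_2)[D_1(s_1)+D_2(s_2)]$ depends on $(s_1,s_2)$ only through $s_1+s_2$. Evaluating at $s_2=0$ gives (13) and (14). The Hermitian symmetry of $D_j$ follows from that of $J$.

In the symmetric model, linearizing (5) on the strip gives
$$J(s_1,s_2)=J(s_2,s_1),\qquad\operatorname{Im}J(s_1,s_2)=\operatorname{Im}J(s_1+s_2,0).$$
The first relation implies $D_1=D_2$. The second implies $\operatorname{Im}D_1(s)=cs$ for a constant $c$. Subtracting $\mathrm ics$ from both functions makes them real. It changes $D_1(s_1)+D_2(s_2)$ only by a function of $s_1+s_2$, so (13) and (14) still hold. ∎

**Lemma 4.** *In the setting of Lemma 3, define*
$$\dot f(t)=\frac{E[he^{\mathrm it'U_1}]}{\varphi_1(t_1)}-f^{\rm ft}(t)D_1(t_1),\qquad\dot G(t)=\frac{E[hYe^{\mathrm it'U_1}]}{\varphi_1(t_1)}-G^{\rm ft}(t)D_1(t_1),$$
*where $U_1=(X,Z)$. For every bounded, compactly supported $k$,*
$$E\big[h\,\chi[k,k]\big]=c_d\int t\,k\,\big(\dot f\,\overline{G^{\rm ft}}+f^{\rm ft}\,\overline{\dot G}\big)dt.$$

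*Proof.* Let $C_w=D_1(wt_1)+D_2((1-w)t_1)$. Evaluate (13), and its derivative in the frequency of $Y$, where that frequency is zero. This gives

$$E[he^{\mathrm it'U_w}]=\psi_w(\dot f+f^{\rm ft}C_w),\qquad E[hYe^{\mathrm it'U_w}]=\psi_w(\dot G+G^{\rm ft}C_w),$$

$$E[he^{\mathrm isW}]=\xi(s)\{D_1(s)+\overline{D_2(s)}\}.$$

The last identity implies $E[h\dot\Delta_w]=\Delta_w(C_w+\overline{C_{1-w}})$.

Multiply the expression in braces in (3) by $h$ and take expectations. The terms in $C_w$ and $C_{1-w}$ cancel, leaving $\Delta_w(\dot f\,\overline{G^{\rm ft}}+f^{\rm ft}\overline{\dot G})$. Now use Fubini's theorem and $\sum_w\omega_w\Delta_w=1$. ∎

## Appendix D. Proof of the proposition

We use a standard testing bound. Suppose a law and a mixture of laws have total variation distance at most $1/3$, and the parameter under the first differs by at least $2x$ from its value under every component of the second. Then any estimator has error at least $x$ with probability at least $1/3$ under one of these laws. Total variation is at most half the square root of the $\chi^2$ divergence.

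**Part (i).** We adapt the random-sign construction of Bickel and Ritov (1988). Let $f_0$ be a smooth, compactly supported density that is constant and positive on $[0,1]^d$. Let $u\ne0$ be smooth with compact support in $(0,1)^d$. For an integer $T$ and signs $\sigma_j$, $j\in\{0,\dots,T-1\}^d$, put

$$S_\sigma(v)=\delta T^{-2}\sum_j\sigma_ju(Tv-j),\qquad\delta=c_0T^{-\beta-2},$$

$$f=f_0+\partial_1^2S_\sigma,\qquad G=T^{-1}\partial_1^3S_\sigma.$$

Let $Y\in\{-1,1\}$, and give $(Y,V)$ the density $(f+yG)/2$, which is nonnegative for large $T$.

The $H^{\beta+2}$ norms of $f-f_0$ and $G$ are $O(c_0)$, by interpolation between integer orders. For Laplace errors, $\rho\ge\langle t\rangle^{-2}$. So these laws, and the null law with $f=f_0$ and $G=0$, lie in $\mathcal P(\beta,L)$ for a fixed $L$. The null law has $\theta=0$, while every $\sigma$ gives

$$\theta_1=-2T\delta^2\int(\partial_1^3u)^2.$$

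Let $k(x)=e^{-|x|}/2$. Then $|k'|=k$, and $k''$ equals $k$ minus a unit mass at zero. For smooth $S$ supported in $[0,1]^d$ and $x_1\ne x_2$, two integrations by parts give

$$\Big|\int\partial_1^2S(x,z)k(x_1-x)k(x_2-x)dx\Big|\le Ck(x_1)k(x_2)\Big\{\int|S(x,z)|dx+|S(x_1,z)|+|S(x_2,z)|\Big\}.$$

The null density $p_0$ of $O$ is at least a positive constant times $k(x_1)k(x_2)$ when $z\in[0,1]^{d-1}$. The perturbation $p_\sigma-p_0$ is linear in $\sigma$, so
$$\int\frac{(p_\sigma-p_0)(p_{\tilde\sigma}-p_0)}{p_0}=\sigma'\Sigma\tilde\sigma$$
for a positive semidefinite matrix $\Sigma$. Apply the preceding bound to $S=S_\sigma+yT^{-1}\partial_1S_\sigma$, with arbitrary real $\sigma$. It yields $\|\Sigma\|_{\rm op}\le C\delta^2T^{-4-d}$.

For the uniform mixture over signs of the $n$-sample laws,

$$1+\chi^2=E(1+\sigma'\Sigma\tilde\sigma)^n\le Ee^{n\sigma'\Sigma\tilde\sigma}\le\exp\big(n^2T^d\|\Sigma\|_{\rm op}^2/2\big)\le\exp\big(Cc_0^4n^2T^{-4\beta-16-d}\big).$$

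Take $T=\lceil n^{2/(4\beta+16+d)}\rceil$ and $c_0$ small. The testing bound applies, with separation of order $n^{-(4\beta+6)/(4\beta+16+d)}$. The exponent $(4\beta+6)/(4\beta+16+d)$ is less than $1/2$ exactly when $\beta<1+d/4$.

**Part (ii).** Direct calculation gives
$$\theta=\int g'f^2=\frac{bT}{2\sqrt\pi\,\sigma_*}e^{-\sigma_*^2T^2/4}.$$

Given both measurements, $X^*$ is normal with variance $\sigma_c^2=(\sigma_*^{-2}+2\sigma^{-2})^{-1}$. Hence $|E[Y|X,X^r]|\le|b|e^{-\sigma_c^2T^2/2}$, and the $\chi^2$ divergence of one observation from the law with $b=0$ is at most $b^2e^{-\sigma_c^2T^2}$.

Take $b_n=e^{\sigma_c^2T^2/2}/(2\sqrt n)$. The divergence for the whole sample is at most $e^{1/4}-1$, so the total variation distance is below $1/3$. Since $\sigma_*^2\le\sigma^2/2$ implies $\sigma_c^2\ge\sigma_*^2/2$, we have $\sqrt n\,\theta\ge T/(4\sqrt\pi\,\sigma_*)$ under $b_n$. Choosing $T\ge8\sqrt\pi\,\sigma_*K$ completes the proof. ∎
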